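\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\innp}[1]{\langle #1\rangle}
\newcommand{\hoeg}{\textsc{hoeg+}}
\newcommand{\zh}{z_{k+\frac12}}
\newcommand{\rb}{\bar\rho}

\title{A short proof of convergence for higher-order extragradient under the weak Minty condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

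\begin{abstract}
We give a short proof of the theorem of \citet{vyas2023} that their $p^{th}$-order extragradient method finds an $\epsilon$-approximate stationary point in $O(1/\epsilon^{2/p})$ iterations under a weak Minty condition. The proof squares the Taylor error bound and then completes a square, and it needs no lemmas. The constants printed in the original statement require correction. We prove the theorem for the same algorithm and every $p$, with a range for the weak Minty parameter that is within a factor $3/2$ of the largest possible.
\end{abstract}

\section{Introduction}

Consider the unconstrained problem
\begin{equation}\label{eq:minmax}
\min_{x}\max_{y} f(x,y),
\end{equation}
with $f$ smooth but not assumed convex-concave. Its stationary points are the zeros of $F=(\nabla_xf,-\nabla_yf)$. \citet{diakonikolas2021} introduced the \textit{weak}-MVI condition, under which a damped form of the extragradient method \citep{korpelevich1976} reaches $\|F(z)\|\le\epsilon$ in $O(1/\epsilon^2)$ iterations. \citet{vyas2023} extended both the condition and the method to order $p$. Their main result, Theorem~3.5 of that paper, gives the resulting algorithm \hoeg{} a rate of $O(1/\epsilon^{2/p})$.

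Their proof rests on an inequality from the higher-order Mirror Prox analysis of \citet{adil2022}. That inequality is assembled from a proximal lemma of \citet{tseng2008}, the three point property of Bregman divergences, and the H\"older and Young inequalities. A further lemma then converts step lengths into operator norms. The later treatment in \citet[Theorem~4.2]{vyas2026} takes the same route, and we know of no other proof that covers both $p>1$ and a positive \textit{weak}-MVI parameter $\rho$.

Most of these tools can be dropped. Up to scaling, the two steps of \hoeg{} are a value of $F$ and its Taylor approximation. Smoothness is therefore already a quadratic inequality between the two steps, and this inequality forces the distance to the solution to decrease.

\subsection{Our Contributions}

Let $L_p$ be the $p^{th}$-order smoothness constant of $F$, and throughout put
\begin{equation}\label{eq:constants}
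M=\frac{L_p}{p!},\qquad c_2=(3M)^{-2/p},\qquad \rb=\sqrt{\tfrac32\,c_2}.
\end{equation}

\begin{itemize}
\item We prove the $O(1/\epsilon^{2/p})$ rate of \hoeg{} for every $p\ge1$ and every $\rho<\rb$, by a single chain of inequalities (Theorem~\ref{thm:main}).
\item The same expansion proves the continuous-time theorem of \citet{vyas2023} in one line (Theorem~\ref{thm:cont}).
\item We show that \hoeg{} can fail to converge for every $p$ and every $\rho>\frac32\rb$ (Example~\ref{ex:spiral}). The examples serve only to calibrate the statement, and the convergence proof does not use them.
\end{itemize}

\paragraph{Relation to the printed statement.}
Theorem~3.5 of \citet{vyas2023} is false as printed, so we prove a corrected form. The iteration, the two assumptions on $F$ and the rate are unchanged. The differences are as follows.

\begin{enumerate}
\item \emph{The range of $\rho$.} The printed range $\rho\le\frac{15}{16}M^{-(p+1)/p}$ has the wrong power of $M$. Replacing $(F,M,\rho)$ by $(tF,tM,t^{-1/p}\rho)$ preserves the assumptions and the iterates, so only $\rho M^{1/p}$ can matter. For instance, with $p=1$ the operator $F(z)=-z/4$ has $M=\frac14$ and $\rho=8$, below the printed limit of $15$, yet $z_{k+1}=\frac{11}{8}z_k$. Our range contains the printed one whenever $M\ge0.77\cdot3^{1/p}$. By Example~\ref{ex:spiral}, the printed one admits non-convergent runs whenever $M\le0.51\cdot3^{1/p}$.
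\item \emph{The constant.} The printed bound has $c_2$ where we have $c=\frac38c_2-\frac14\rho^2$. With $c_2$ it fails for $p\ge3$ even when $\rho=0$ (Example~\ref{ex:bilinear}).
\item \emph{The random iterate.} For $k$ uniform on $\{0,\dots,K\}$, we bound $(\mathbb E\|F(\zh)\|^{2/p})^p$ in place of $\mathbb E\|F(\zh)\|^2$. The two agree for $p=1$. For $p>1$ the second cannot be $O(1/K^p)$ in general, because it is at least $\|F(z_{1/2})\|^2/(K+1)$.
\end{enumerate}

We also follow \citet{vyas2026} in correcting three misprints: the Taylor polynomial has coefficients $1/i!$, the output minimizes $\|F(\zh)\|$, and the exponent in the iteration count is $2/p$.

\subsection{Additional Related Works}

The ingredients of our proof have clear precedents. Expanding a squared distance under a relative error bound is the hybrid proximal extragradient argument of \citet{solodov1999}. \citet{monteiro2012} applied it to Newton steps, and a recent version for tensor steps is \citet[Lemma~4.4]{zhang2026}. For $\rho=0$, the $O(1/\epsilon^{2/p})$ rate was obtained for related methods, also with constraints, by \citet{lin2022perseus} and \citet{huang2023}.

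For $p=1$, \citet[Lemma~3.1]{diakonikolas2021} observed that damping leaves a spare multiple of $\|z_{k+1}-z_k\|^2$, which pays for the \textit{weak}-MVI error. \citet{pethick2022} enlarged the range of $\rho$ using the cocoercivity of $I-\gamma F$, which is a first-order form of our squared error bound. \citet{pethick2025} combine the \textit{weak}-MVI condition with inexact proximal steps.

Our addition is to keep the spare term at every order. For $p>1$ the \textit{weak}-MVI error is no longer proportional to it, but completing the square still removes the error. The first inequality in \eqref{eq:two} below is Lemma~3.4 of \citet{vyas2023}, which we derive where it is needed.

\section{Preliminaries}

Fix an integer $p\ge1$ and a $(p-1)$-times differentiable operator $F:\R^d\to\R^d$, which need not come from \eqref{eq:minmax}. All norms are Euclidean.

\begin{definition}[Stationary points]
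We call $z$ an $\epsilon$-approximate stationary point when $\|F(z)\|\le\epsilon$.
\end{definition}

\begin{definition}[Taylor models]
The Taylor model of $F$ around $z$ and its regularization are
\[
\tau_{p-1}(w,z)=\sum_{i=0}^{p-1}\frac1{i!}\nabla^iF(z)[w-z]^i,
\qquad
\Phi_p(w,z)=\tau_{p-1}(w,z)+2M\|w-z\|^{p-1}(w-z).
\]
\end{definition}

Both assumptions are those of \citet{vyas2023}.

\begin{assumption}[$p^{th}$-Order \textit{weak}-MVI]
For some zero $z^*$ of $F$ and some $\rho\ge0$,
\begin{equation}\label{A1}\tag{\textsc{a}$_1$}
\innp{F(z),z-z^*}\ge-\frac\rho2\|F(z)\|^{\frac{p+1}{p}}\qquad\text{for all }z\in\R^d.
\end{equation}
\end{assumption}

\begin{assumption}[$p^{th}$-Order Smoothness]
With $M=L_p/p!>0$,
\begin{equation}\label{A2}\tag{\textsc{a}$_2$}
\|F(w)-\tau_{p-1}(w,z)\|\le M\|w-z\|^p\qquad\text{for all }w,z\in\R^d.
\end{equation}
\end{assumption}

\section{Convergence Results}

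We recall the algorithm of \citet{vyas2023}.

\begin{algorithm}[H]
\KwIn{$z_0\in\R^d$ and $K\ge0$}
\For{$k=0$ \KwTo $K$}{
choose $\zh$ with $\Phi_p(\zh,z_k)=0$\;
$\lambda_k=\frac12\|\zh-z_k\|^{1-p}$\;
$z_{k+1}=z_k-\frac{\lambda_k}{2M}F(\zh)$\;
}
\Return a point $z_{out}$ among the $\zh$ that minimizes $\|F(\zh)\|$
\caption{\hoeg}\label{alg}
\end{algorithm}

If $\zh=z_k$, then $F(z_k)=0$ and the update is read as $z_{k+1}=z_k$. Our results hold for any choice of the half-steps. (One always exists by Brouwer's theorem, since $\innp{\Phi_p(z+h,z),h}>0$ for all large $\|h\|$.)

We begin in continuous time, where the calculation is easiest to see. Let $G(z)=F(z)/\|F(z)\|^{1-1/p}$, with $G=0$ at the zeros of $F$. The dynamics of \citet{lin2022continuous}, which \citet{vyas2023} study in their Theorem~3.1, can be written as
\begin{equation}\label{eq:flow}
\dot v(t)=-G(z(t)),\qquad v(t)=z(t)+G(z(t)),\qquad v(0)=z_0.
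\end{equation}

\begin{theorem}\label{thm:cont}
If \eqref{A1} holds with $\rho<2$, then every solution of \eqref{eq:flow} on $[0,T]$ with $v$ continuously differentiable satisfies
\[
\min_{0\le t\le T}\|F(z(t))\|^{2/p}\le\frac{\|z_0-z^*\|^2}{(2-\rho)T}.
\]
\end{theorem}

\begin{proof}
We have $\|G\|=\|F\|^{1/p}$, and \eqref{A1} says that $2\innp{G(z),z-z^*}\ge-\rho\|G(z)\|^2$. Now integrate
\[
\frac{d}{dt}\|v-z^*\|^2=-2\|G(z)\|^2-2\innp{G(z),z-z^*}\le-(2-\rho)\|F(z)\|^{2/p}.\qedhere
\]
\end{proof}

\subsection{Discrete Time}

The following is the main theorem. Its proof does not depend on Theorem~\ref{thm:cont}.

\begin{theorem}\label{thm:main}
Let $F$ satisfy \eqref{A1} and \eqref{A2} with
\[
\rho<\rb=\sqrt{\frac32}\left(\frac{p!}{3L_p}\right)^{1/p},
\]
and let $c=\frac38c_2-\frac14\rho^2=\frac14(\rb^2-\rho^2)>0$. Then Algorithm~\ref{alg} has the following guarantees.
\begin{itemize}
\item[(i)] For every $K\ge0$,
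\[
\frac1{K+1}\sum_{k=0}^K\|F(\zh)\|^{2/p}\le\frac{\|z_0-z^*\|^2}{c\,(K+1)},
\]
and consequently
\[
\min_{0\le k\le K}\|F(\zh)\|^2\le\frac{\|z_0-z^*\|^{2p}}{c^p(K+1)^p}.
\]
\item[(ii)] If $K+1\ge\|z_0-z^*\|^2/(c\,\epsilon^{2/p})$, then $\|F(z_{out})\|\le\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $k$ and write $w=\zh$, $h=z_k-w$, $u=z_k-z_{k+1}$ and $a=\|F(w)\|^{1/p}$. The two updates say that
\[
\tau_{p-1}(w,z_k)=2M\|h\|^{p-1}h,\qquad F(w)=4M\|h\|^{p-1}u.
\]
By \eqref{A2} these two vectors are at distance at most $M\|h\|^p$. Hence
\begin{equation}\label{eq:two}
a^p\le3M\|h\|^p\qquad\text{and}\qquad\|4u-2h\|\le\|h\|.
\end{equation}
(If $h=0$, then $u=0$ and $a=0$.) The first inequality is $\|h\|^2\ge c_2a^2$. The second, once squared, is $2\innp{u,h}\ge2\|u\|^2+\frac38\|h\|^2$. Since $u$ is a positive multiple of $F(w)$, \eqref{A1} gives $2\innp{u,w-z^*}\ge-\rho a\|u\|$. Therefore
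\begin{align}
\|z_k-z^*\|^2-\|z_{k+1}-z^*\|^2
&=2\innp{u,h}-\|u\|^2+2\innp{u,w-z^*}\label{eq:expand}\\
&\ge\tfrac38c_2a^2+\|u\|^2-\rho a\|u\|\notag\\
&=ca^2+\bigl(\|u\|-\tfrac\rho2a\bigr)^2\;\ge\;c\,\|F(\zh)\|^{2/p}.\notag
\end{align}
Summing over $k=0,\dots,K$ gives the first bound in (i). The remaining claims follow because a minimum is at most an average.
\end{proof}

A monotone operator with a zero satisfies \eqref{A1} with $\rho=0$, so the theorem includes the monotone case \citep[Corollary~3.6]{vyas2023}. The proof also covers a \textit{weak}-MVI exponent that is not tied to $p$, as in their Theorem~B.1, and the adjustable regularization of \citet{vyas2026}.

\begin{corollary}
Let $F$ satisfy \eqref{A2}.
\begin{itemize}
\item[(i)] Suppose that \eqref{A1} holds with its exponent replaced by some $q\ge\frac{p+1}p$, and that $\|F(\zh)\|\le D$ for $0\le k\le K$. Then Theorem~\ref{thm:main} holds for this $K$, with $\rho D^{q-(p+1)/p}$ in place of $\rho$.
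\item[(ii)] Let $\gamma>1$. Replace $2M$ by $\gamma M$ in $\Phi_p$, and $\frac12$ by $\frac1\gamma$ in $\lambda_k$. Then Theorem~\ref{thm:main} holds with $\rb^2=2(1-\gamma^{-2})((\gamma+1)M)^{-2/p}$ and $c=\frac14(\rb^2-\rho^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), the proof uses \eqref{A1} only at the half-steps, where $\|F\|^q\le D^{q-(p+1)/p}\|F\|^{(p+1)/p}$. For (ii), \eqref{eq:two} becomes $a^p\le(\gamma+1)M\|h\|^p$ and $\gamma\|2u-h\|\le\|h\|$. Squaring the latter gives $2\innp{u,h}\ge2\|u\|^2+\frac12(1-\gamma^{-2})\|h\|^2$, and the rest is unchanged.
\end{proof}

\section{Examples}

Two planar examples show how far the constants in Theorem~\ref{thm:main} could be improved. In both, $z^*=0$ and $M>0$ is arbitrary.

\subsection{With a spiral operator}

\begin{example}\label{ex:spiral}
For every $p\ge1$ and $\rho>\frac32\rb$, there are an operator satisfying \eqref{A1} and \eqref{A2} and a run of \hoeg{} along which $\|F(\zh)\|$ is a positive constant. We identify $\R^2$ with $\mathbb C$.

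For $p=1$, take $F(z)=M\omega z$ with $\omega=(-1+i\sqrt{15})/4$. As $|\omega|=1$, both assumptions hold with parameter $1/(2M)<\frac32\rb$. The iteration is
\[
\zh=\Bigl(1-\frac\omega2\Bigr)z_k,\qquad
z_{k+1}=\Bigl(1-\frac\omega4+\frac{\omega^2}8\Bigr)z_k=\frac{61-5i\sqrt{15}}{64}\,z_k,
\]
and the last multiplier has modulus one.

For $p\ge2$ we have $\rb\ge(2M)^{-1/p}$, so we may fix $R>1$ with $\rho>\frac32(2M)^{-1/p}R$. Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge R$. For small $r>0$ set
\[
b=\sqrt{r^2-\tfrac9{16}r^4},\qquad
\zeta=ib-\tfrac34r^2,\qquad
F(z)=2Mr^{p-1}\bigl(ib-\tfrac34r^2\chi(z)\bigr)z.
\]
This $F$ is a linear map plus $r^{p+1}$ times a fixed smooth map of compact support, so \eqref{A2} holds for small $r$. For $|z|\ge R$ we have $\innp{F(z),z}=0$. For $0<|z|<R$,
\[
\frac{-2\innp{F(z),z}}{|F(z)|^{1+1/p}}
\le\frac{3Mr^{p+1}|z|^2}{(2Mr^{p-1}b|z|)^{1+1/p}}
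\le\frac32(2M)^{-1/p}R\,\Bigl(\frac rb\Bigr)^{1+1/p}.
\]
Since $r/b\to1$ as $r\to0$, \eqref{A1} also holds for small $r$.

Note that $|\zeta|=r$ and $|1+\zeta|^2=|1+\zeta/2|^2=1-r^2/2$. Suppose $z_k=(1+\zeta)w$ with $|w|=1$. Then $|z_k|<1$, so $\tau_{p-1}(w,z_k)=F(w)=2Mr^{p-1}\zeta w$ and $\Phi_p(w,z_k)=0$. Choosing $\zh=w$ gives $z_{k+1}=(1+\zeta/2)w$, which is again $1+\zeta$ times a point of the unit circle. Along this run $\|F(\zh)\|=2Mr^p$ for every $k$.
\end{example}

\subsection{With a bilinear min-max operator}

\begin{example}\label{ex:bilinear}
Let $p\ge2$ and $f(x,y)=xy$, so that $F(x,y)=(y,-x)$ and $\rho=0$. The Taylor model is exact. In the notation of the main proof, $u=h/2$ and $\innp{u,w}=0$. Writing $r_k=\|z_k-\zh\|$, identity \eqref{eq:expand} becomes
\[
\|z_k\|^2-\|z_{k+1}\|^2=\tfrac34r_k^2.
\]
Thus $r_k\to0$. Also $\|\zh\|=\|F(\zh)\|=2Mr_k^p\to0$, so $z_k\to0$ and
\[
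\sum_{k\ge0}r_k^2=\frac43\|z_0\|^2,\qquad
\sum_{k\ge0}\|F(\zh)\|^{2/p}=\frac43\Bigl(\frac23\Bigr)^{2/p}\frac{\|z_0\|^2}{c_2}.
\]
By the second sum, no constant larger than $\frac34(\frac32)^{2/p}c_2$ can replace $c$ in Theorem~\ref{thm:main}. This limit is at most three times our value $\frac38c_2$ at $\rho=0$, and it is smaller than $c_2$ when $p\ge3$.

By the first sum, Lemma~3.3 of \citet{vyas2023} also needs a different constant for this algorithm, since here it would give $\sum_kr_k^2\le\frac{16}{15}\|z_0\|^2$.
\end{example}

\section{Conclusion}

The $O(1/\epsilon^{2/p})$ rate of \hoeg{} follows from comparing its two steps through the Taylor bound and expanding one squared distance. The argument is the same for every $p$ and covers all $\rho<\rb$. The exact threshold for convergence lies between $\rb$ and $\frac32\rb$, and we have not determined it.

\end{document}
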